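# Output-input stability does not imply left-invertibility for affine control systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In an output-input stable system, the state and the output derivatives bound the input. We ask whether they also determine it when the system is affine in controls and no rank conditions are imposed. We answer this question for every number $m$ of inputs and $p\ge m$ of outputs. For $m=p=1$, left-invertibility is known to hold at every state. For $m=1<p$ and for $m=p=2$, it holds on an open dense set of states but can fail at the equilibrium. In all other cases there is an output-input stable polynomial system that is left-invertible at no state. We also prove that if a square system bounds all derivatives of its input, as our square examples do, then only finitely many smooth inputs produce a given output from a given state.

## 1 Introduction

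Output-input stability was introduced in [7] as a robust counterpart of the minimum-phase property of [1]. In [5], Liberzon split it into a detectability property and the *input-bounding property*, which asks that the size of the input be bounded in terms of the state and finitely many output derivatives. He related the latter to left-invertibility, and noted that in general one need not be able to solve for the input in order to bound it. The nonaffine system $\dot y=u^2$ illustrates this distinction.

For affine systems, the available theory does not separate the two notions. In the single-input, single-output case, output-input stability forces a uniform relative degree [7, Theorem 1]. In the multivariable case, the criteria of [5, 6] assume that the structure algorithm of Hirschorn [3] or Singh [10] has globally constant ranks, and they bound the input by solving for it. The stabilization results of [12] also assume invertibility. The recent work [8] obtains existence and uniqueness of the input tracking a compatible reference, again under global rank conditions. In Example 4 of [5] the rank conditions fail, but the input is still a polynomial in the output derivatives.

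It is classical that invertibility can be lost at singularities of these algorithms [9, 10]. For instance, in the system $\dot y_1=u_1$, $\dot y_2=zu_1$, $\dot z=u_2$, the choice $u_1\equiv0$ hides $u_2$. This mechanism conceals arbitrarily large inputs, so the input-bounding property excludes it. The question is whether an affine system can bound its input without determining it.

We show that it can, and find how large the set of bad initial states can be for each $m\le p$ (Theorem 1). The main step is the construction of an output-input stable polynomial system with three inputs and three outputs. From *every* initial state, this system has two distinct analytic inputs that converge to zero and give the same output. It also has a state from which two distinct inputs hold the output at zero, so its zero dynamics are not single-valued. The system has a polynomial, input-to-state stable right inverse, but different states of the inverse can correspond to the same state of the plant. The use of the square and the cube of a signal to control its derivatives is suggested by Joris's theorem [4], although we do not invoke that theorem.

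Section 2 contains definitions and a local elimination procedure. The square example is built in Section 3, and the classification is proved in Section 4. Section 5 shows that, for square systems that bound all input derivatives, the ambiguity among smooth inputs is always finite (Theorem 2).

## 2 Background and preliminary results

We consider smooth systems

$$\dot x=f(x)+G(x)u,\qquad y=h(x) \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $m\le p$. Except in Example 2, all our examples satisfy $f(0)=0$ and $h(0)=0$. We write $\mathbf y^k=(y,\dot y,\dots,y^{(k)})$, and $\|\cdot\|_{[0,t]}$ is the supremum norm.

The system is *output-input stable* [7] if there are $N\ge1$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

$$|(x(t),u(t))|\le\beta(|x(0)|,t)+\gamma(\|\mathbf y^N\|_{[0,t]}) \tag{2}$$

along all solutions with $u\in\mathcal C^{N-1}$. It has the *input-bounding property* [5] if there are $k^*\ge1$ and $\rho_1,\rho_2\in\mathcal K_\infty$ such that

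$$|u|\le\rho_1(|x|)+\rho_2(|\mathbf y^{k^*}|) \tag{3}$$

for all values of $x,u,\dot u,\dots$. Setting $t=0$ in (2) gives (3).

We call (1) *left-invertible at $x_0$* if any two smooth inputs that give the same output from $x_0$ on an interval $[0,T)$ agree on some interval $[0,\varepsilon)$.

A *jet* is a sequence $(x,u,\dot u,\dots)$. The space $J$ of jets carries the product topology, and each $y^{(k)}$ is a smooth function of finitely many of its coordinates.

We will use the following local version of Singh's algorithm (cf. [2, 10]), which treats one input at a time. Assume (3), and let $0\le i<m$. Suppose that, after renumbering inputs and outputs, we have chosen signals $r_j=y_j^{(k_j)}$ with $k_j\le k^*$ for $j\le i$. Let $\mathbf r$ collect their derivatives up to order $ik^*$. We say that *$i$ inputs have been eliminated* over an open set $O$ of pairs $(x,\mathbf r)$ if:

- $x$ and all derivatives of $r_1,\dots,r_i,u_{i+1},\dots,u_m$, subject only to $(x,\mathbf r)\in O$, are coordinates on an open subset of $J$;
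- $u_1,\dots,u_i$ are affine in $u_{i+1},\dots,u_m$, with coefficients smooth in $(x,\mathbf r)$;
- $y_j^{(l)}$ is a smooth function of $(x,\mathbf r)$ for $j\le i$ and $l<k_j$.

For $i=0$ this holds with $O=\mathbb R^n$.

Let $\mathbf r'$ collect the derivatives up to order $(i+1)k^*$, and let $O'$ be any nonempty open set of pairs $(x,\mathbf r')$ lying over $O$. Differentiate the remaining outputs until a remaining input first appears with a coefficient not identically zero on $O'$. This takes at most $k^*$ differentiations. Otherwise $\mathbf y^{k^*}$ would be independent of the remaining inputs over $O'$, contradicting (3). After renumbering, we obtain

$$r_{i+1}:=y_{i+1}^{(k_{i+1})}=A(x,\mathbf r')+\sum_{j>i}B_j(x,\mathbf r')u_j,\qquad B_{i+1}\not\equiv0. \tag{4}$$

Where $B_{i+1}\ne0$, we can solve for $u_{i+1}$. Differentiating (4) gives a triangular change of coordinates from the derivatives of $u_{i+1}$ to those of $r_{i+1}$. Thus $i+1$ inputs have been eliminated over this part of $O'$, with no restriction on $r_{i+1}$ or its derivatives.

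The next lemma adapts the argument of [7, Theorem 1].

**Lemma 1** *If $m=p$, $i=m-1$ and $O'$ is connected, then $B_m$ has no zeros in $O'$.*

PROOF. Otherwise there are points with $B_m\neq0$ converging to a zero of $B_m$ in $O'$. At these points take $u_m=|B_m|^{-1/2}$, and set the derivatives of $r_1,\dots,r_{m-1}$ not contained in $\mathbf r'$ to zero. Choose $\dot u_m,\ddot u_m,\dots$ successively so that $\dot r_m=\ddot r_m=\dots=0$. Then $x$ and $\mathbf y^{k^*}$ stay bounded while $u_m\to\infty$, contradicting (3). □

For a scalar signal $e$, write $q=e^2$, $v=\dot e$ and $w=\ddot e$. Define

$$C_4(e,q)=eq^{(4)}+4\dot eq^{(3)}+3\ddot e\ddot q,\qquad C_5(e,q)=eq^{(5)}+5\dot eq^{(4)}+10\ddot eq^{(3)}.$$

We will also apply these bilinear expressions to other pairs of signals. Successive differentiation of $(e^3)^{\cdot}=\frac32e\dot q$ gives

$$\begin{aligned}
(e^3)^{(3)}&=\tfrac32\big(eq^{(3)}+3v\ddot q\big)-3v^3,\\
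(e^3)^{(4)}&=\tfrac32C_4(e,q)-9v^2w,\\
(e^3)^{(5)}&=\tfrac32C_5(e,q)-45vw^2.
\end{aligned} \tag{5}$$

If $a=e+s$, we also have

$$a^2-2sa=q-s^2,\qquad R:=a^3-\tfrac32sa^2=e^3+\tfrac32sq-\tfrac12s^3. \tag{6}$$

The left-hand sides in (6) are affine in $s$, which lets us use $s$ as an input. The basic mechanism is easiest to see when there is a spare output.

EXAMPLE 1. Consider the system with inputs $u_1,s$ and outputs $y_1,y_2,y_3$ given by

$$\dot a=u_1,\quad \dot z_1=z_2,\quad\dot z_2=a,\quad \dot y_1=a^2-2sa,\quad \dot y_2=R-6z_1,\quad \dot y_3=s.$$

With $e=a-s$, the formulas (6) give

$$s=\dot y_3,\qquad q=\dot y_1+s^2,\qquad e^3-6z_1=\dot y_2-\tfrac32sq+\tfrac12s^3.$$

Let $c$ denote various class $\mathcal K_\infty$ functions of $|\mathbf y^4|$. These equations bound $s$, $e$ and $z_1$ by $c$. Differentiating the last one bounds $z_2$. Differentiating it three times and using (5) gives $|3v^3+6v|\le c(1+|v|)$, hence $|v|\le c$. Since $u_1=v+\dot s$, we obtain $|(x,u)|\le c$, so the system is output-input stable.

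From any initial state, apply the constant inputs $s\equiv a(0)$ and $u_1\equiv\pm1$. Then $e=\pm t$, and $y_1,y_3$ do not depend on the sign. The sign-dependent parts of $R$ and $6z_1$ are both $\pm t^3$, so $y_2$ does not depend on it either. The system is therefore left-invertible at no state.

Setting $s\equiv0$ and deleting $y_3$ gives an output-input stable system with one input and two outputs that is not left-invertible at the origin. □

## 3 A square system and its inverse

We now add an input to Example 1. It must enter deeply enough to leave the ambiguity intact, and the internal dynamics it creates must be stable.

The inputs are $u_1,u_2$ and $s=u_3$. With $R$ as in (6), let

$$\dot a=u_1,\qquad \xi^{(5)}=u_2,\qquad \dot y_1=a^2-2sa+\xi,\qquad \dot y_3=s. \tag{7}$$

Put

$$\sigma=\ddot a+\dot a+a,\qquad \Xi=(\xi,\dot\xi,\ddot\xi),\qquad \kappa=K(1+|\Xi|^2),$$

where $K>0$ will be fixed in Lemma 2. We want the second output to satisfy

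$$y_2^{(6)}=a^{(3)}+\kappa\sigma-\tfrac16\Big(R^{(5)}+\tfrac32C_5(a,\xi)\Big)-2\Big(R^{(4)}+\tfrac32C_4(a,\xi)\Big). \tag{8}$$

To realize (8) by an affine system, collect the terms other than $a^{(3)}$, $R^{(5)}$ and $R^{(4)}$ as $F_2\ddot a+F_1\dot a+F_0a$, where

$$F_2=\kappa-\tfrac52\xi^{(3)}-9\ddot\xi,\qquad F_1=\kappa-\tfrac54\xi^{(4)}-12\xi^{(3)},\qquad F_0=\kappa-\tfrac14\xi^{(5)}-3\xi^{(4)}.$$

Set $b_2=F_2$, $b_1=F_1-2\dot F_2$ and $b_0=F_0-\dot F_1+\ddot F_2$. The right-hand side of (8) then equals $\sum_{j=0}^5E_j^{(j)}$, where

$$E_5=-\tfrac16R,\qquad E_4=-2R,\qquad E_3=a,\qquad E_j=ab_j\quad(j=0,1,2).$$

The polynomials $b_1$ and $b_2$ involve only $\xi,\dots,\xi^{(4)}$, and $b_0$ is affine in $\xi^{(5)}=u_2$. Hence (8) is realized by

$$\dot\zeta_i=\zeta_{i+1}+E_{6-i}\quad(1\le i\le5),\qquad\dot\zeta_6=E_0,\qquad y_2=\zeta_1. \tag{9}$$

Equations (7) and (9) define a polynomial system $\Sigma$ of the form (1), with $m=p=3$, $f(0)=0$, and state

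$$x=(a,\xi,\dots,\xi^{(4)},y_1,y_3,\zeta_1,\dots,\zeta_6)\in\mathbb R^{14}.$$

We next compute its inverse. Let $e=a-s$, with $q,v,w$ as before, and let $\Pi=(q,\dot q,\ddot q)$. By (6) and (7),

$$s=\dot y_3,\qquad \xi=\eta-q,\qquad\text{where }\ \eta:=\dot y_1+\dot y_3^2. \tag{10}$$

The identities (5) and (6) give

$$\begin{aligned}
R^{(5)}+\tfrac32C_5(a,\xi)&=-45vw^2+\tfrac32\big(10s^{(3)}\ddot q+5s^{(4)}\dot q+s^{(5)}q+C_5(a,\eta)\big)-\tfrac12(s^3)^{(5)},\\
R^{(4)}+\tfrac32C_4(a,\xi)&=-9v^2w+\tfrac32\big(3\ddot s\ddot q+4s^{(3)}\dot q+s^{(4)}q+C_4(a,\eta)\big)-\tfrac12(s^3)^{(4)}.
\end{aligned}$$

Thus, with $\lambda=15/2$, equation (8) becomes

$$e^{(3)}=-\lambda vw^2-18v^2w-\kappa\sigma+\Delta. \tag{11}$$

Here $\Delta$ is a linear combination of $1,e,v,w,q,\dot q,\ddot q$. Its coefficients are polynomials in $\mathbf y^6$ that vanish at zero and do not depend on $K$.

We have $\sigma=w+v+e+d$, where $d:=\ddot s+\dot s+s$. So (11) is a polynomial system with state $X=(e,v,\sigma)\in\mathbb R^3$ and input $\mathbf y^6$.

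Conversely, take any smooth $y$ and any solution $X$ of (11). Define $s$ and $\xi$ by (10), and put

$$a=e+s,\qquad u=(\dot a,\xi^{(5)},s),\qquad \zeta_1=y_2,\qquad \zeta_{i+1}=\dot\zeta_i-E_{6-i}.$$

Equation (8) then gives $\dot\zeta_6=E_0$, so this is a trajectory of $\Sigma$ with output $y$. Differentiating (11) twice to express $e^{(4)}$ and $e^{(5)}$, we find

$$x=\Psi(X,\mathbf y^8),\qquad u=U(X,\mathbf y^8), \tag{12}$$

where $\Psi$ and $U$ are polynomial maps vanishing at zero. The relations (11) and (12) hold along every trajectory of $\Sigma$ with $u\in\mathcal C^7$.

**Lemma 2** *For $K$ sufficiently large, the system (11) is input-to-state stable with respect to $\mathbf y^6$.*

PROOF. In this proof, $C$ denotes constants and $c$ denotes class $\mathcal K_\infty$ functions of $|\mathbf y^6|$. Both may change from line to line, and neither depends on $K$. Let

$$z=(e,v),\qquad \phi(t)=2-\tanh t,\qquad S=\sigma^2\phi(v\operatorname{sgn}\sigma),$$

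and define

$$V=\lambda\big(v^2+ev+\tfrac32e^2\big)+\log(1+S).$$

This function is $\mathcal C^1$, positive definite and radially unbounded. Below, $\phi$ and $\phi'$ are evaluated at $v\operatorname{sgn}\sigma$, so that $1<\phi<3$ and $\phi'=-\operatorname{sech}^2v$. We have

$$\dot V=\lambda(2v+e)(\sigma-d)-\lambda|z|^2+\frac{2\phi\sigma\dot\sigma+\phi'\sigma|\sigma|w}{1+S},\qquad \dot\sigma=e^{(3)}+w+v+\dot d.$$

Put

$$\theta=\frac S{1+S},\qquad\omega=\frac\sigma{1+S},\qquad \ell=\sigma-w=e+v+d.$$

Then $\phi\sigma\omega=\theta$ and $\sigma=\theta\sigma+\omega$. Substitute (11) and $w=\sigma-\ell$. The terms $\pm2\lambda v\sigma\theta$ cancel, leaving

$$\dot V=-\lambda|z|^2-\frac{|\phi'||\sigma|^3}{1+S}-2\kappa\theta-\lambda d(2v+e)+\theta A+\omega B, \tag{13}$$

where

$$\begin{aligned}
A&=\lambda e\sigma+4\lambda v\ell-36v^2,\\
B&=\lambda(2v+e)+2\phi\big(-\lambda v\ell^2+18v^2\ell+w+v+\Delta+\dot d\big)+|\phi'||\sigma|\ell.
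\end{aligned}$$

The identities $e^2=q$ and $ev=\frac12\dot q$ give

$$e\sigma=\tfrac12\ddot q+\tfrac12\dot q+q-v^2+ed. \tag{14}$$

Since $3\lambda<36$, it follows that $A\le C|\Pi|+c|z|$.

We claim that

$$|B|\le C(1+|\Pi|)(|z|+|\sigma|)+c(1+|\Pi|+|z|)(1+|\sigma|). \tag{15}$$

First, $|w|\le|\sigma|+2|z|+c$. This handles the linear terms and $\Delta$. The cubic monomials in $z$ satisfy the bound because

$$e^3=eq,\qquad e^2v=vq,\qquad ev^2=\tfrac12v\dot q,\qquad v^3=\tfrac12(v\ddot q-w\dot q).$$

The quadratic monomials in $z$ occur only multiplied by $d$, and by (14) they are at most $C|\Pi|+|z||\sigma|+c|z|$. Finally, $|\phi'||\ell|\le C(1+q)+c$, because $v\operatorname{sech}^2v$ is bounded. This proves (15).

Since $S\ge\sigma^2$, we have $|\omega|\le\sqrt\theta$ and $|\omega\sigma|\le\theta\le\sqrt\theta$. Young's inequality now gives

$$-\lambda d(2v+e)+\theta A+\omega B\le\tfrac\lambda2|z|^2+C_1(1+|\Pi|^2)\theta+c$$

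with $C_1$ independent of $K$. By (10), $1+|\Pi|^2\le2(1+|\Xi|^2)+c$. For $K\ge C_1$, equation (13) therefore yields

$$\dot V\le-\tfrac\lambda2|z|^2-\frac{|\sigma|^3\operatorname{sech}^2v}{1+3\sigma^2}+c.$$

The sum of the two subtracted terms is a continuous, positive definite, radially unbounded function of $X$. Thus $V$ is an ISS-Lyapunov function, and input-to-state stability follows [11]. □

Fix such a $K$ from now on. To transfer stability to $\Sigma$, we must bound $X$ in terms of the plant state and the output derivatives.

**Lemma 3** *There is $\rho\in\mathcal K_\infty$ such that $|X|\le\rho(|\Psi(X,\mathbf y^8)|+|\mathbf y^8|)$.*

PROOF. By [7, Lemma 1], it suffices to show that $|\Psi(X,\mathbf y^8)|+|\mathbf y^8|$ is positive definite and radially unbounded as a function of $(X,\mathbf y^8)$. We use

$$\ddot q=2ew+2v^2,\qquad q^{(3)}=2ee^{(3)}+6vw,\qquad q^{(4)}=2ee^{(4)}+8ve^{(3)}+6w^2. \tag{16}$$

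If $x=0$ and $\mathbf y^8=0$, then $e=0$, and $\ddot q=q^{(4)}=0$ by (10). Hence $v=w=0$, and $X=0$.

Now take a sequence along which $x$ and $\mathbf y^8$ are bounded. By (10), $e$ and $q,\dots,q^{(4)}$ are bounded. By (6), $R^{(j)}=(e^3)^{(j)}+O(1)$ for $j\le4$. From (9),

$$\begin{aligned}
y_2^{(4)}&=\zeta_5+E_2+\dot E_3+\ddot E_4+E_5^{(3)},\\
y_2^{(5)}&=\zeta_6+E_1+\dot E_2+\ddot E_3+E_4^{(3)}+E_5^{(4)}.
\end{aligned} \tag{17}$$

The first equation and (5) give $\frac12v^3=O(1+|v|)$, so $v$ is bounded.

In the second equation, $E_1$, $\dot E_2$ and $E_4^{(3)}$ are then bounded. Moreover, $\ddot E_3=w+O(1)$ and

$$E_5^{(4)}=-\tfrac16\big(\tfrac92w\ddot q-9v^2w\big)+O(1)=-\tfrac32ew^2+O(1).$$

Thus $w(1-\frac32ew)=O(1)$.

Suppose that $|w|\to\infty$ along a subsequence. Then $ew\to\frac23$, so $6-2\lambda ew\to-4$. Equation (11) gives $e^{(3)}=-\lambda vw^2+O(|w|)$. By (16),

$$q^{(3)}=vw(6-2\lambda ew)+O(1).$$

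Hence $vw$ is bounded, and $e^{(3)}=O(|w|)$. Since $\kappa$, $\dot\kappa$ and $q^{(3)}$ are bounded, differentiating (11) gives $e^{(4)}=-\lambda w^3+O(|w|)$. But then

$$q^{(4)}=w^2(6-2\lambda ew)+O(1)\to-\infty,$$

a contradiction. So $w$ is bounded, and so is $X$. □

It remains to show that $\Psi$ identifies distinct states of the inverse over every state of the plant.

**Lemma 4** *For every $x_0\in\mathbb R^{14}$ there are a value $Y$ of $\mathbf y^8$ and points $X_+,X_-\in\mathbb R^3$ such that $\Psi(X_\pm,Y)=x_0$ and the first component of $U(X_\pm,Y)$ is $\pm1$.*

PROOF. Starting from $x_0$, apply the inputs

$$s\equiv a(0),\qquad u_2\equiv0,\qquad u_1=\pm\dot g,\qquad\text{where }\ g(t)=t+g_2t^2+\dots+g_6t^6.$$

Then $e=\pm g$. The signals $\xi,b_0,b_1,b_2,y_1,y_3$ are polynomials in $t$ that do not depend on the sign.

Let $I$ denote integration from $0$. By (6) and (9), half the difference between the two signals $\dot y_2$ is

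$$-\tfrac16g^3-2I(g^3)+I^2g+\sum_{j=0}^2I^{5-j}(b_jg).$$

This is $O(t^4)$, because the two cubic terms cancel. For $2\le k\le6$, its coefficient of $t^{k+2}$ is

$$\Big(\frac1{(k+1)(k+2)}-\frac12\Big)g_k+\text{terms independent of }g_k,\dots,g_6.$$

The factor multiplying $g_k$ is nonzero, so we can choose $g_2,\dots,g_6$ successively to make the difference $O(t^9)$. The two outputs then have the same value $Y$ of $\mathbf y^8(0)$. Take $X_\pm$ to be the two values of $X(0)$, and apply (12). □

## 4 Main result

We can now give the classification. The first statement is contained in [7] and is included for comparison.

**Theorem 1** *Consider smooth affine systems (1) with $m$ inputs and $p\ge m$ outputs.*

1. *If $m=p=1$, every system with the input-bounding property is left-invertible at every state.*
2. *If $m=1<p$ or $m=p=2$, every system with the input-bounding property is left-invertible at all states in an open dense set. For each such pair $(m,p)$, some output-input stable polynomial system is not left-invertible at the origin.*
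3. *For each remaining pair, that is, whenever $m\ge2$ and $p\ge3$, some output-input stable polynomial system is left-invertible at no state. If $m=p\ge3$, the system can be chosen so that, from every initial state, two distinct real-analytic inputs converging to zero give the same output on $[0,\infty)$.*

*All the examples satisfy $f(0)=0$ and $h(0)=0$.*

PROOF. We begin with the positive assertions. If $m=p=1$, apply Lemma 1 with $O'=\mathbb R^n$. It shows that (4) can be solved for $u$ at every state.

In the cases of statement 2, take any nonempty open set of states. The first elimination step works over some ball $W$ inside it, with no restriction on $r_1$ or its derivatives. If $m=1$, the elimination is complete. If $m=p=2$, perform the second step over the connected set of all pairs $(x,\mathbf r')$ with $x\in W$. By Lemma 1, no further shrinking is needed.

In each case we obtain $u=U_W(x,\mathbf y^k)$ for some $k$, where $U_W$ is smooth for $x\in W$ and all values of $\mathbf y^k$. Two trajectories with the same initial state in $W$ and the same output then solve the same differential equation

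$$\dot x=f(x)+G(x)U_W(x,\mathbf y^k(t)).$$

Their states and inputs therefore agree for small $t$. The union of all such balls $W$ is open and dense.

We next show that $\Sigma$ is output-input stable. Lemmas 2 and 3 give $\bar\beta\in\mathcal{KL}$ and $\bar\gamma\in\mathcal K_\infty$ such that

$$|X(t)|\le\bar\beta\big(\rho(2|x(0)|)+\rho(2|\mathbf y^8(0)|),t\big)+\bar\gamma(\|\mathbf y^6\|_{[0,t]}).$$

By (12), $|(x,u)|$ is bounded by a class $\mathcal K_\infty$ function of $|X|+|\mathbf y^8|$. Repeated use of $\alpha(r+r')\le\alpha(2r)+\alpha(2r')$ for $\alpha\in\mathcal K$ gives (2) with $N=8$.

Given $x_0$, take $Y$ and $X_\pm$ from Lemma 4. Choose $y(t)$ to be $\exp(-t)$ times a vector polynomial, with $\mathbf y^8(0)=Y$. By Lemma 2, the solutions of (11) starting at $X_\pm$ exist for all $t\ge0$ and converge to zero. They are analytic. Through (12), they define two trajectories of $\Sigma$ with initial state $x_0$ and output $y$. Their inputs are analytic, converge to zero, and satisfy $u_1(0)=\pm1$. This settles $m=p=3$.

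For $m=p=2$, set $s\equiv0$ and delete $y_3$. Lemmas 2 and 3 remain valid with $y_3\equiv0$. The proof of Lemma 4 applies whenever $a(0)=0$, and in particular at the origin.

Example 1 covers $(m,p)=(1,2)$ and $(2,3)$. All other pairs are obtained by appending decoupled channels $\dot y_j=u_j$ or identically zero outputs. Both operations preserve output-input stability and the failure of left-invertibility. □

The ambiguity also affects the zero dynamics.

**Corollary 1** *The output-input stable system $\Sigma$ has a state from which two distinct analytic inputs hold the output at zero on $[0,\infty)$.*

PROOF. For $y\equiv0$, the system (11) is odd in $X$. Replacing $X$ by $-X$ leaves $\xi,\dots,\xi^{(4)}$ unchanged and reverses the signs of $a$ and the $\zeta_i$.

At $e=0$ and $v=1$, equations (9) and (17) give $a=\zeta_1=\dots=\zeta_5=0$. At the same point, $\Xi=(0,0,-2)$ and $\xi^{(3)}=-6w$, so $b_2=5K+15w+18$. Hence

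$$-\zeta_6=b_2+w-12-6w=10w+5K+6.$$

Choosing $w=-(5K+6)/10$ gives $\Psi(X,0)=\Psi(-X,0)$. The solutions of (11) from $X$ and $-X$ provide the two inputs, with $u_1(0)=\pm1$. □

## 5 Some extensions

Let us say that (1) *bounds all input derivatives* if it satisfies (3) and, for each $j$, there is $k$ such that $u^{(j)}$ is bounded on every set of jets on which $x$ and $\mathbf y^k$ are bounded.

This holds whenever (3) holds and $u$ is a globally defined smooth function of $x$ and $\mathbf y^k$, as in the regular case of [5]. It also holds for $\Sigma$, by Lemma 3 and differentiation of (12). So this property does not imply left-invertibility. For square systems it does, however, limit the ambiguity, without any rank assumption.

**Theorem 2** *Suppose that $m=p$ and that the smooth system (1) bounds all input derivatives. Then there is an integer $N$ with the following property. For every $b>0$ there is an integer $M$ such that, whenever $|x_0|+|\mathbf y^N(0)|\le b$, at most $M$ smooth inputs on any interval $[0,T)$ produce the output $y$ from $x_0$.*

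PROOF. Call a jet *regular* if it lies in a chart of Section 2 in which all $m$ inputs have been eliminated. Regular jets are dense in $J$. Indeed, given a nonempty open subset of $J$, at each step we take $O'$ to be its projection and then retain the part over which $B_{i+1}\ne0$.

Put $\mu=(m+1)k^*$. In such a chart the coordinates are $x$ and the derivatives $y_j^{(l)}$ with $l\ge k_j$. Those of order greater than $\mu$ are unrestricted. The input and the lower output derivatives are smooth functions of $x$ and the coordinates of order at most $\mu$.

We first invert the linearized input-output map at regular jets. Let $D$ be the total time derivative, and let $\partial_j$ denote differentiation with respect to $y^{(j)}$ in the chart. For $j>\mu$ we have $\partial_jD=D\partial_j+\partial_{j-1}$. Thus the matrices

$$P_c(k)=\partial_{k+c}u^{(k)}\qquad(k\ge0,\ k+c\ge\mu)$$

vanish for $c>\mu$ and satisfy

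$$P_c(k+1)-P_c(k)=DP_{c+1}(k).$$

By descending induction on $c$, each $P_c$ with $c\le\mu$ is a polynomial in $k$ of degree at most $\mu-c$. We extend it to all integers $k$ as a polynomial.

In the original coordinates on $J$, the matrices $Q_l(k)=\partial y^{(k+l)}/\partial u^{(k)}$ satisfy $Q_0=0$ and

$$Q_l(k+1)-Q_l(k)=DQ_{l-1}(k+1).$$

They are therefore polynomials in $k$ for all $k\ge0$.

For a fixed integer $i$ and all large $k$, the chain rule gives

$$\sum_{l=1}^{\mu+i}P_{l-i}(k+i)\,Q_l(k)=\begin{cases}\mathrm{Id},&i=0,\\0,&i\ne0.\end{cases}$$

Both sides are polynomials in $k$, so the identity holds for every $k\ge0$. It follows that every infinitesimal variation of a regular jet with $\delta x=0$ satisfies

$$\delta u^{(j)}=\sum_{l=1}^{j+\mu}P_{l-j}(j)\,\delta y^{(l)},\qquad j\ge0. \tag{18}$$

We claim that each $P_c(j)$ is bounded, uniformly over the charts, on the regular jets in some neighborhood of any given point of $J$. Suppose first that $k+c>\mu$. Then $u^{(k)}$ is a polynomial of degree at most $k$ in each component of $y^{(k+c)}$. Such a component can be varied over an interval of length one without changing $x$ or any other output derivative. By hypothesis, $u^{(k)}$ remains uniformly bounded during this variation. Bounded values on a unit interval bound the derivative of a polynomial of fixed degree, so $P_c(k)$ is bounded. By Lagrange interpolation, any $P_c(j)$ is a fixed linear combination of finitely many of these values. This proves the claim.

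Now write

$$\mathbf a=(u,\dots,u^{(\mu)}),\qquad \mathbf b=(u^{(\mu+1)},\dots,u^{(2\mu-1)}),\qquad \mathbf y^{2\mu}=\Phi(x,\mathbf a,\mathbf b).$$

By (18) and the claim, near any given point of $J$ we have

$$|\delta\mathbf a|\le C\big(|\delta x|+|d\Phi(\delta x,\delta\mathbf a,\delta\mathbf b)|\big) \tag{19}$$

at regular jets. The term $|\delta x|$ accounts for the smooth dependence of $\Phi$ on $x$. By density and continuity, (19) holds at all jets near that point. Hence it holds with a uniform constant on each compact set of triples $(x,\mathbf a,\mathbf b)$.

If $u^{(j)}$ is given weight $j+1$, then $y^{(k)}$ is a polynomial of weight at most $k$ in the input and its derivatives. Consequently, $\Phi$ is affine in $\mathbf b$. Consider two triples in a fixed compact set with the same value of $\Phi$, and let $\delta=(\delta x,\delta\mathbf a,\delta\mathbf b)$ now denote their difference. Since $\Phi$ is affine in $\mathbf b$, Taylor's formula gives

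$$|d\Phi\,\delta|\le C(|\delta x|+|\delta\mathbf a|)\,|\delta|.$$

Together with (19), this yields constants $\varepsilon,C'>0$, depending only on the compact set, such that

$$|\delta|<\varepsilon\quad\Longrightarrow\quad|\delta\mathbf a|\le C'|\delta x|. \tag{20}$$

By hypothesis, there is $N$ such that the bound $|x_0|+|\mathbf y^N(0)|\le b$ confines the initial triples to a compact set. Take $\varepsilon$ from (20) for a compact neighborhood of this set.

Suppose that two smooth inputs give the same output from $x_0$ and have initial triples less than $\varepsilon$ apart. Then $|\delta u(t)|\le C'|\delta x(t)|$ for small $t$. Gronwall's inequality shows that their states and inputs agree on an initial interval. If the maximal such interval ended before $T$, the two jets would coincide at its endpoint, and the same argument would extend it. Thus the inputs agree on $[0,T)$.

Distinct inputs therefore have $\varepsilon$-separated initial triples in a fixed compact set. This bounds their number. □

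No bound on $M$ holds for all systems: $k$ decoupled copies of $\Sigma$ have at least $2^k$ inputs with a common output from every state.

The hypothesis of Theorem 2 is stronger than the input-bounding property, even for square polynomial systems. We show this with a system that contains a clock, and hence has no equilibrium.

EXAMPLE 2. Let $\dot\tau=1$, and identify time with $\tau$. Put

$$L=t\frac d{dt},\qquad \mathcal M=\frac{d^3}{dt^3}\Big(L-\frac32\Big)\Big(L-\frac52\Big)\Big(L-\frac72\Big).$$

Consider

$$\dot z=u_1,\qquad\dot y_1=\tau u_1-\tfrac32z,\qquad y_2^{(7)}=\zeta+\mathcal M(z^2),\qquad\dot\zeta=u_2.$$

Moving all derivatives in $\mathcal M$ to the left of the coefficients gives an affine realization of the equation for $y_2$, as in (9).

Let $c$ denote class $\mathcal K_\infty$ functions of $|x|+|\mathbf y^8|$. At a jet with $\tau\ne0$, replace $\dot y_1$ by its Taylor polynomial of degree six and solve $(L-\frac32)z=\dot y_1$. This shows that $z$ agrees to order seven with $z_0(t)+A|t|^{3/2}$, where $A$ is a constant and $z_0$ is a polynomial of degree at most six with coefficients bounded by $c$.

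The three Euler factors annihilate $|t|^{3/2}t^j$ for $j=0,1,2$. Hence $\mathcal M(z_0|t|^{3/2})$ and its first derivative are bounded by $c$ at $t=\tau$. Also, $\mathcal M(|t|^3)=-\frac94\operatorname{sgn}t$. The equation for $y_2^{(7)}$ gives $A^2\le c(1+|A|)$, so $|A|\le c$. It follows that $|u_1|\le c$, and the equation for $y_2^{(8)}$ gives $|u_2|\le c$. These bounds extend to $\tau=0$ by continuity, which proves (3).

On the other hand, take $z=t^{3/2}$ and $u_2=0$ for $0<t\le1$. The state and each output derivative are bounded, while $\dot u_1=\frac34t^{-1/2}$ is not. In particular, adding an integrator at the first input destroys the input-bounding property of this system. □

We do not know whether the finiteness conclusion of Theorem 2 holds for square systems under the input-bounding property alone.
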